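# Estimating the Margin of Victory in Sampled Rank Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning systems select one of $m$ alternatives by aggregating rankings, of which they see only a sample. The reliability of the selection is measured by the margin of victory, the least fraction of rankings that must be replaced to change the winner. How many rankings must be read to learn this margin? For Borda, maximin, Bucklin and Copeland, the known guarantees carry a multiplicative error that does not vanish with the sample size. We remove it by adapting the preference radius of Durand and Gagné: a constant-factor relation between radius and margin already forces the margin of the sample to concentrate around the true margin. As a result, $\Theta(\varepsilon^{-2}\ln(m/\delta))$ rankings are necessary and sufficient for additive error $\varepsilon$ under these four rules, and under Kemeny, ranked pairs, Schulze and plurality with runoff. We also close the gap in the sample complexity of predicting the Copeland winner. Finally, we determine the cost of winner prediction for every positional scoring rule, up to constant factors in the sample size and the margin.

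## 1 Introduction

Choosing one alternative from a collection of rankings is a basic task in preference learning. The rankings may come from annotators, from benchmark tasks that order a set of agents [10], or from voters. Reading all of them is often too costly, so the choice is made from a sample. One then wants to learn the winner, and also its margin of victory. The margin tells how much corrupted data the choice can withstand and how large an audit has to be.

The sample complexity of these two tasks was formalized by Bhattacharyya and Dey [1] and by Dey and Narahari [6]; see also the journal version [2]. Their work leaves the following three questions open.

1. Can the margin be estimated with a purely additive error, and how does the cost depend on the number $m$ of alternatives?
2. What is the cost of predicting the Copeland winner? The known bounds grow like $\ln m$ and $\ln^3 m$.
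3. Which property of a score vector, such as sparsity, determines the cost of predicting its winner?

We answer them with an idea from multi-objective bandits. Durand and Gagné [7] surround each vector of means with an $\ell_\infty$ ball inside which estimation errors cannot change the decision. They bound the regret in terms of the radii of these balls, and then relate the radii to the gap for each family of preference functions. We place such balls around the tallies of an election, with the margin in the role of the gap. The radius determines the margin only up to a constant factor. Our main step shows that this factor affects the rate at which the sample margin converges, but not its limit.

## 2 Sampled Elections

There are $m\ge2$ candidates. A *ballot* $\pi$ is a ranking of them, and a *profile* $P$ is a distribution over ballots. We write $Pg$ for the mean of $g$ under $P$, and $\mathrm{TV}$ for total variation distance. A rule $W$ maps profiles to candidates. We assume that a candidate loses when all ballots are identical and rank that candidate last.

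An *election* $E$ is a list of $n$ ballots, and its profile is their empirical distribution. Its margin $\mathrm{mov}(E)\in(0,1]$ is the least fraction of its ballots whose replacement changes the winner. The fractional versions of this quantity are
$$D_w(P)=\inf\{\mathrm{TV}(P,Q):W(Q)\ne w\},\qquad M(P)=\max_w D_w(P)=D_{W(P)}(P).$$
Both are 1-Lipschitz in total variation. If $E$ has profile $P$, then $M(P)\le \mathrm{mov}(E)$.

As in [1, 6], a randomized algorithm queries ballots of its choice and must succeed with probability at least $1-\delta$. We consider the least number of queries that suffices, for every $n$, for two tasks:

- $N_{\rm mar}(\varepsilon,\delta)$: output $\mathrm{mov}(E)$ up to additive error $\varepsilon$.
- $N_{\rm win}(\varepsilon,\delta)$: output the winner, given that $\mathrm{mov}(E)\ge\varepsilon$.

**Rules.** Each rule below depends on $d\le m^2$ *tallies* $\boldsymbol\mu(P)=P\boldsymbol\phi$, where $\boldsymbol\phi(\pi)\in[0,1]^d$. Let $\mu_{ab}$ be the probability that $a$ is ranked above $b$.

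- A *scoring rule* has scores $1=s_1\ge\dots\ge s_m=0$ for the positions and elects the largest mean score $\mu_a$. Borda has equally spaced scores.
- *Maximin* maximizes $\min_{b\neq a}\mu_{ab}$.
- *Copeland* maximizes $|\{b:\mu_{ab}>\frac12\}|+\alpha|\{b:\mu_{ab}=\frac12\}|$, for a fixed $\alpha\in[0,1]$.
- *Bucklin* minimizes the least $\ell$ such that $a$ is in the top $\ell$ positions with probability above $\frac12$.
- *Kemeny* elects the top of a ranking $\sigma$ that maximizes $\sum_{a\succ_\sigma b}\mu_{ab}$.
- *Ranked pairs* scans the ordered pairs by decreasing $\mu_{ab}$, locks each pair that creates no cycle, and elects the top of the resulting ranking.
- *Schulze* elects an $a$ with $p(a,b)\ge p(b,a)$ for all $b$. Here $p(a,b)$ is the maximum, over paths from $a$ to $b$, of the smallest tally on the path.
- *Plurality with runoff* elects the majority winner among the two candidates with the most first places.

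The first four rules break ties by a fixed priority order. The others may break ties in any way determined by the profile. Maximin, Copeland, Kemeny, ranked pairs and Schulze are *Condorcet rules*: they elect $a$ whenever $\mu_{ab}>\frac12$ for all $b\neq a$.

**Related Works.** Dey and Narahari [6] estimate the margin within $c\cdot\mathrm{mov}(E)+\varepsilon$ from $O(\varepsilon^{-2}\ln(m/\delta))$ ballots. They obtain $c=0$ for approval and $k$-approval, $c=1/3$ for general scoring rules, maximin and Bucklin, and $c=1-O(1/\ln m)$ for Copeland. They estimate score gaps, following Xia [13], and the constant $c$ is lost in converting a gap to a margin. Their lower bound does not grow with $m$.

For winner prediction, [1] gives $O(\varepsilon^{-2}\ln^3(m/\delta))$ for Copeland and $\Omega(\varepsilon^{-2}\ln m)$ for all Condorcet rules. It also gives $O(\varepsilon^{-2}\ln(m/\delta))$ for scoring rules, with rule-specific results for Borda and $k$-approval. Later work studies sampling for ranked choice voting [8], district elections [5] and proportional committees [9].

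The duality we use is standard in distributionally robust optimization. Blanchet, Kang and Murthy [3] use it to derive fixed-dimension limit laws for the transport distance from a sample to a moment constraint. We combine it with the exact penalty principle [4].

## 3 Preference Radius

The margin concerns the defeat of a given candidate, so we use a one-sided form of the radius of [7].

**Definition 1.** The *preference radius of $Q$ against $w$* is
$$\rho_w(Q)=\inf\{\|\boldsymbol\mu(R)-\boldsymbol\mu(Q)\|_\infty: W(R)=w\}.$$
A rule has *radius constant* $L\ge1$ if, for every $Q$ and every $w\ne W(Q)$, there is a *witness* profile $S$ such that
$$\rho_w\big((1-\eta)Q+\eta S\big)\ge\eta/L\qquad\text{for all }\eta\in(0,1].$$

In words, replacing a fraction $\eta$ of the ballots can make the defeat of $w$ survive errors smaller than $\eta/L$ in all tallies at once. This gives the relation between radius and margin:
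$$D_w(R)\le L\,\|\boldsymbol\mu(R)-\boldsymbol\mu(Q)\|_\infty\qquad\text{whenever }W(Q)\ne w. \tag{1}$$
The inequality is trivial if its right side is at least 1. Otherwise, take any $\eta\le1$ larger than the right side. The tallies of $(1-\eta)R+\eta S$ are at distance less than $\eta/L$ from those of $(1-\eta)Q+\eta S$. So $w$ loses in a profile within distance $\eta$ of $R$.

In Examples 1–4 we show that $L=2$. Let $c=W(Q)\ne w$, and let the tallies of $R$ be at distance less than $\eta/2$ from those of $(1-\eta)Q+\eta S$. The map $T(x)=(1-\eta)x+\eta/2$ is nondecreasing and fixes $\frac12$. Each tally $\mu$ satisfies
$$\mu(S)=1\ \Rightarrow\ \mu(R)>T(\mu(Q)),\qquad \mu(S)=0\ \Rightarrow\ \mu(R)<T(\mu(Q)). \tag{2}$$
We must check that $W(R)\ne w$.

**Example 1 (Scoring rules and maximin).** Let $S$ be a ballot with $c$ first and $w$ last. In $Q$, the score of $c$ is at least that of $w$. By (2), it is strictly larger in $R$.

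**Example 2 (Copeland and Bucklin).** Take the same $S$. By (2), each tally of $c$ that is at least $\frac12$ in $Q$ is above $\frac12$ in $R$. Each tally of $w$ that is at most $\frac12$ in $Q$ is below $\frac12$ in $R$. The score of $c$ gets no worse and that of $w$ gets no better. Since the priority order is fixed, $c$ stays ahead of $w$.

**Example 3 (Kemeny and ranked pairs).** Let $S$ be the ranking $\sigma$ that the rule builds from $Q$. Call a pair $(a,b)$ *forward* if $a\succ_\sigma b$, and *backward* otherwise.

For Kemeny, the advantage of $\sigma$ over another ranking is the sum of $2\mu_{ab}-1$ over the forward pairs that the other ranking reverses. This sum is nonnegative in $Q$, so it is positive in $R$ by (2).

For ranked pairs we use the path description of Zavist and Tideman [14]. In $Q$, each backward pair $(b,a)$ is rejected because of a path of forward pairs from $a$ to $b$, all with tallies at least $\mu_{ba}(Q)$. By (2), these pairs are scanned strictly before $(b,a)$ in $R$. By induction along the scan, all forward pairs are locked and all backward pairs are rejected.

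Both rules therefore build $\sigma$ from $R$ and elect $c$.

**Example 4 (Schulze).** In $Q$, put $p=p(w,c)\le p(c,w)$. Let $A$ consist of $w$ and the candidates reachable from $w$ along tallies above $p$. Then $c\notin A$, and every edge leaving $A$ has tally at most $p$.

Take a simple path from $c$ to $w$ with all tallies at least $p$, and let $y$ be its last vertex outside $A$. Let $S$ rank the complement of $A$ above $A$, and rank the vertices after $y$ in path order. In $R$, the path from $y$ to $w$ has tallies above $T(p)$, and every edge leaving $A$ has tally below $T(p)$. Hence $p(y,w)>p(w,y)$ in $R$, and $w$ loses.

**Example 5 (Plurality with runoff).** Here $L=6$. Let $y$ be the other finalist in $Q$. Let $S$ rank $c$ first with probability $\frac23$ and $y$ first with probability $\frac13$. Under errors smaller than $\eta/6$, both have strictly more first places than every other candidate. Moreover $\mu_{cy}>\frac{1-\eta}2+\frac{2\eta}3-\frac\eta6=\frac12$, so $c$ wins.

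## 4 Plug-in Estimation

All our upper bounds are attained by the following procedure.

> **Algorithm 1 (budget $N$).**
> 1. If $n\le N$, read all ballots and set $\hat E=E$.
> 2. Otherwise, let $\hat E$ consist of $N$ ballots drawn uniformly with replacement.
> 3. Output the winner of $\hat E$ and $\mathrm{mov}(\hat E)$.

We first state a bound for any rule with a radius constant, and then apply it to the examples.

**Proposition 1.** *Consider a rule with $d$ tallies and radius constant $L$, and let*
$$\beta=8L\sqrt{\frac{\ln(2d)}{N}}+\sqrt{\frac{\ln(2/\delta)}{2N}}.$$
*For every election $E$, both of the following hold with probability at least $1-\delta$:*

- *$|\mathrm{mov}(\hat E)-\mathrm{mov}(E)|\le\beta$;*
- *if $\mathrm{mov}(E)>\beta$, then $\hat E$ and $E$ have the same winner.*

**Theorem 1.** *For every scoring rule, and for maximin, Copeland, Bucklin, Kemeny, ranked pairs, Schulze and plurality with runoff, both $N_{\rm mar}$ and $N_{\rm win}$ are $O(\varepsilon^{-2}\ln(m/\delta))$.*

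*Let $m\ge5$, $\varepsilon\le1/144$ and $\delta\le1/10$. For Borda and the seven other rules just named,*
$$N_{\rm mar}(\varepsilon,\delta)=\Theta\Big(\frac{\ln(m/\delta)}{\varepsilon^2}\Big).$$
*For the five Condorcet rules, $N_{\rm win}$ has the same order. All implied constants are universal.*

So the multiplicative errors in [6] can all be replaced by $c=0$ at the same order of sample size. The factor $\ln^3(m/\delta)$ for Copeland in [1] becomes the optimal $\ln(m/\delta)$.

**Remark 1.** Estimating the margin can be strictly harder than predicting the winner. For plurality with runoff, $N_{\rm win}=O(\varepsilon^{-2}\ln(1/\delta))$ [1, Theorem 11], whereas $N_{\rm mar}$ grows like $\ln m$.

**Remark 2.** Our bounds count queries. The sample margin is computable in polynomial time for scoring rules, but exact margins are NP-hard for maximin and Copeland [13]. For these two rules, one can enumerate a challenger and a subset of the sample, and replace that subset by ballots with the challenger first and the winner last. This takes time $(m/\delta)^{O(1/\varepsilon^2)}$, which is polynomial for each fixed $\varepsilon$.

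Individual scoring rules can be much cheaper than Theorem 1 suggests, because candidates compete for positions. Any $j$ candidates have an average position law with all masses at most $1/j$. Let $\bar s=\frac1m\sum_i s_i$ and $v=1-\bar s$. With $q,q'$ ranging over distributions on positions, define
$$I_j(\rho)=\inf\Big\{\mathrm{KL}(q'\|q):\ \max_i q_i\le\tfrac1j,\ \ q\cdot s\ge\bar s,\ \ q'\cdot s\ge q\cdot s+\rho\Big\},\qquad H(\rho)=\max_{2\le j\le m}\frac{\ln j}{I_j(\rho)}.$$
An empty infimum is $\infty$. The quantity $I_j(\rho)$ is the smallest large-deviation rate at which each of $j$ serious contenders can leave a ball of radius $\rho$ from above.

**Theorem 2.** *For every scoring rule and all $\varepsilon,\delta\in(0,1)$,*
$$N_{\rm win}(\varepsilon,\delta)\le\Big\lceil 2H(\varepsilon/8)+\frac{192\,v\ln(4/\delta)}{\varepsilon^2}+\frac2\varepsilon\Big\rceil.$$
*If $\varepsilon\le v/32$ and $\delta\le1/10$, then for a universal $c_0>0$,*
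$$N_{\rm win}(\varepsilon,\delta)\ge c_0\Big(H(6\varepsilon)+\frac{v\ln(1/\delta)}{\varepsilon^2}\Big).$$

The condition on $\varepsilon$ loses only a constant factor, since $M(P)$ is at most the smallest score gap, which is at most $2v$. In this range the term $2/\varepsilon$ is dominated by the one before it.

**Corollary 1.** *Let $\kappa(t)=\max\{1,|\{i:s_i\ge\bar s+t\}|\}$. For a family of scoring rules indexed by $m$, the following are equivalent:*

- *for every $\varepsilon>0$, $N_{\rm win}(\varepsilon,1/10)$ is bounded in $m$;*
- *for every $t>0$, $\kappa(t)$ is bounded in $m$.*

The relevant property is therefore sparsity above the mean score. The harmonic rule, with scores $1/i$ before normalization, has this property although all its scores are distinct.

## 5 Theoretical Analysis

We prove Proposition 1 first, followed by the upper bounds in the two theorems. The lower bounds are proved in Section 6. Standard inequalities are collected in Appendix A.

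### 5.1 Proof of Proposition 1

We may assume $n>N$. Let $P$ and $\hat P$ be the profiles of $E$ and $\hat E$. We write
$$\mathrm{mov}(\hat E)-\mathrm{mov}(E)=\underbrace{M(\hat P)-M(P)}_{(A)}+\underbrace{\mathrm{mov}(\hat E)-M(\hat P)}_{(B)}-\underbrace{\big(\mathrm{mov}(E)-M(P)\big)}_{(C)}.$$
Term (A) is the sampling error. Terms (B) and (C) arise because ballots cannot be split.

#### 5.1.1 Bounding (A)

The distance $\mathrm{TV}(P,\hat P)$ can be close to 1, so the Lipschitz property of $M$ is of no help. We use the radius instead. For $\|\boldsymbol\lambda\|_1\le L$, let
$$g_{\lambda}=\boldsymbol\lambda\cdot\boldsymbol\phi,\qquad t_\lambda=1+\min_\pi g_\lambda(\pi),\qquad f_\lambda=(t_\lambda-g_\lambda)_+ .$$
Each $f_\lambda$ takes values in $[0,1]$.

**Lemma 1.** *For all profiles $P,\hat P$ and every candidate $w$,*
$$|D_w(P)-D_w(\hat P)|\le Z:=\sup_{\|\boldsymbol\lambda\|_1\le L}|Pf_\lambda-\hat Pf_\lambda|.$$

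*Proof.* We claim that
$$D_w(P)=\inf_{Q:\,W(Q)\ne w}\ \min_R\Big[\mathrm{TV}(P,R)+L\|\boldsymbol\mu(R)-\boldsymbol\mu(Q)\|_\infty\Big]. \tag{3}$$
Taking $R=Q$ shows that the right side is at most $D_w(P)$. The other direction follows from $D_w(P)\le\mathrm{TV}(P,R)+D_w(R)$ and (1).

The penalty in (3) equals $\max_{\|\boldsymbol\lambda\|_1\le L}(Rg_\lambda-Qg_\lambda)$. The resulting objective is continuous, convex in $R$ and linear in $\boldsymbol\lambda$, on compact convex sets. By the minimax theorem we may exchange $\min_R$ and $\max_{\boldsymbol\lambda}$.

Recall that $\mathrm{TV}(P,R)$ is the least probability of changing a ballot in a coupling of $P$ and $R$. Minimizing over $R$ and the coupling together, each ballot $\pi$ either stays, at cost $g_\lambda(\pi)$, or moves to a minimizer of $g_\lambda$, at cost $t_\lambda$. Hence
$$\min_R\,[\mathrm{TV}(P,R)+Rg_\lambda]=P\min(g_\lambda,t_\lambda)=t_\lambda-Pf_\lambda,$$
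and therefore
$$D_w(P)=\inf_{Q:\,W(Q)\ne w}\ \max_{\|\boldsymbol\lambda\|_1\le L}\big[t_\lambda-Qg_\lambda-Pf_\lambda\big].$$
Only the last term depends on $P$. Replacing $P$ by $\hat P$ changes it by at most $Z$. ∎

The constant $L$ enters the exact identity (3) only as a bound on the multipliers. Also, no union bound over the ways of defeating $w$ is needed.

The map $x\mapsto x_+$ is 1-Lipschitz and $|t_\lambda-1|\le L$. Let $\xi_i$ be independent random signs and $\pi_i$ the sampled ballots. By contraction and the finite class bound (Fact 1),
$$\mathrm{Rad}(\{f_\lambda\})\le \frac LN\,\mathbb E\Big|\sum_i\xi_i\Big|+\frac LN\,\mathbb E\Big\|\sum_i\xi_i\boldsymbol\phi(\pi_i)\Big\|_\infty\le\frac{L\big(1+\sqrt{2\ln(2d)}\big)}{\sqrt N}\le3L\sqrt{\frac{\ln(2d)}N}.$$
Since $M=\max_wD_w$, Lemma 1 and Fact 1 give, with probability at least $1-\delta$,
$$|(A)|\le Z\le6L\sqrt{\frac{\ln(2d)}N}+\sqrt{\frac{\ln(2/\delta)}{2N}}. \tag{4}$$

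#### 5.1.2 Bounding (B) and (C)

**Lemma 2.** *An election $E$ with $n$ ballots and profile $P$ satisfies*
$$0\le\mathrm{mov}(E)-M(P)\le2L\sqrt{\ln(2d)/n}.$$

*Proof.* Let $\gamma=\sqrt{\ln(2d)/n}$ and $\eta=L\gamma$. The claim is trivial if $\eta\ge1$, so assume $\eta<1$. Let $w=W(P)$. Take any $Q$ with $W(Q)\ne w$, let $S$ be its witness, and set $Q'=(1-\eta)Q+\eta S$.

Resample each ballot of $E$ independently according to an optimal coupling of $P$ and $Q'$. The new tallies have mean $\boldsymbol\mu(Q')$. The fraction of changed ballots has mean $\mathrm{TV}(P,Q')\le\mathrm{TV}(P,Q)+\eta$.

Consider the event that some tally deviates from its mean by at least $\gamma$, or that this fraction exceeds its mean by at least $\gamma$. By Hoeffding's inequality, its probability is at most $(2d+1)e^{-2n\gamma^2}=(2d+1)/(4d^2)<1$. Outside this event the tallies lie within the preference radius of $Q'$, so $w$ loses. Thus $\mathrm{mov}(E)\le\mathrm{TV}(P,Q)+(L+1)\gamma$. Take the infimum over $Q$. ∎

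Since $n>N$, both (B) and (C) lie in $[0,2L\sqrt{\ln(2d)/N}]$. Together with (4), this proves the first claim of Proposition 1. If $\hat E$ does not elect $w=W(P)$, then $D_w(\hat P)=0$. Lemma 1 then gives $M(P)\le Z$, so $\mathrm{mov}(E)\le\beta$ on the same event. This proves the second claim. ∎

### 5.2 Proof of the upper bound in Theorem 1

Examples 1–5 give $L\le6$, and $d\le m^2$. Taking $N$ to be a large enough constant multiple of $\varepsilon^{-2}\ln(m/\delta)$ makes $\beta<\varepsilon$ in Proposition 1. ∎

### 5.3 Proof of the upper bound in Theorem 2

If $q\cdot s\ge\bar s$, the variable $X=1-s_i\in[0,1]$ with $i\sim q$ has $\mathbb EX^2\le v$. So $\ln\mathbb Ee^{-\lambda X}\le-\lambda\mathbb EX+\lambda^2v/2$ for $\lambda\ge0$. By Fact 2,
$$I_j(\rho)\ge\rho^2/(2v)\qquad\text{for all }j\ge1. \tag{5}$$

Run Algorithm 1 with the stated budget. We may assume $n>N$, so $\varepsilon n\ge2$. Let $w$ be the winner and $\rho=\varepsilon/8$.

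*Choosing the radii.* Fix $a\ne w$. Take the $\lceil\varepsilon n\rceil-1\ge\varepsilon n/2$ ballots on which the score of $w$ minus that of $a$ is largest. Their total difference is nonnegative. Replacing them by ballots with $a$ first and $w$ last therefore lowers $\mu_w-\mu_a$ by at least $\varepsilon/2$. Since $w$ must still win, $\mu_w-\mu_a\ge4\rho$.

Averaging over all candidates gives $\bar s\le\mu_w-2\rho$, and hence $\rho\le v/2$. Put $\ell=\mu_w-\rho$. The sample elects $w$ if the sample score of $w$ is above $\ell$ and all other sample scores are below $\ell$.

*The winner.* Its score has variance at most $1-\mu_w\le v$. By Bernstein's inequality, its sample score is at most $\ell$ with probability at most $e^{-N\rho^2/(3v)}\le\delta/4$.

*The other candidates.* Let $q^a$ be the law of the position of $a$, and let $\Lambda(q)=\inf\{\mathrm{KL}(q'\|q):q'\cdot s\ge\ell\}$. By Fact 2, the sample score of $a$ reaches $\ell$ with probability at most $e^{-N\Lambda(q^a)}$. We claim that the $j$-th smallest of the values $\Lambda(q^a)$, $a\neq w$, is at least $I_j(\rho)$.

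Let $q$ be the average of the $j$ laws with the smallest values. By convexity, $\Lambda(q)$ is at most the $j$-th smallest value. Also $q_i\le1/j$ for all $i$, and $q\cdot s\le\ell-\rho$. If $q\cdot s<\bar s$, mix $q$ with the uniform law on the first $j$ positions until its mean is $\bar s$. That uniform law stochastically dominates $q$ in score, so the mixing does not increase $\Lambda$. It also preserves $q_i\le1/j$ and $q\cdot s\le\ell-\rho$. Now $\Lambda(q)\ge I_j(\rho)$ by definition, which proves the claim.

By (5) and the choice of $N$, we have $NI_j(\rho)\ge2\ln j+\ln(4/\delta)$. The failure probabilities of the other candidates sum to at most $\frac\delta4\sum_jj^{-2}\le\delta/2$. ∎

### 5.4 Proof of Corollary 1

We show that, for $0<\rho\le1$,
$$\log_2\kappa(2\rho)\le H(\rho)\le4\rho^{-2}\ln\big(2e\,\kappa(\rho/2)/\rho\big). \tag{6}$$

For the left inequality we may assume $j=\kappa(2\rho)\ge2$. Let $q'$ be uniform on the first $j$ positions, and let $q$ be the average of $q'$ and the uniform law on all positions. This pair is feasible for $I_j(\rho)$ and has $\mathrm{KL}(q'\|q)\le\ln2$.

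For the right inequality, let $\kappa=\kappa(\rho/2)$. If $j\le(2e\kappa/\rho)^2$, use (5). Otherwise consider the positions with score at least $\bar s+\rho/2$. Any feasible pair gives them mass $x\ge\rho/2$ under $q'$ and mass $y\le\kappa/j$ under $q$. Hence $\mathrm{KL}(q'\|q)\ge x\ln\frac{x}{ey}\ge\frac\rho4\ln j$, which proves (6).

If every $\kappa(t)$ is bounded, then (6) bounds the upper estimate in Theorem 2. If some $\kappa(t)$ is unbounded, then $v\ge t$ whenever $\kappa(t)\ge2$. The lower bound in Theorem 2 with $\varepsilon=t/32$ then gives $N_{\rm win}\ge c_0\log_2\kappa(t)$. ∎

## 6 Hard Instances

It suffices to prove lower bounds for independent samples from finitely many profiles. To see this, approximate each profile $P$ by an election with $n$ ballots listed in random order. Any $N$ distinct queries then return a sample without replacement, whose law tends to $P^{\otimes N}$ as $n\to\infty$. The margin of the election tends to $M(P)$ by Lemma 2.

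### 6.1 Proof of the lower bound in Theorem 1

The next lemma is the usual second-moment argument for detecting one planted signal among several.

**Lemma 3.** *Let $P_0$ have winner $w$ and $M(P_0)\ge3\varepsilon$. Let $g_1,\dots,g_K$ satisfy $|g_a|\le1$, $P_0g_a=0$, and $P_0(g_ag_b)\le0$ for $a\ne b$. Suppose that, for some $\tau\in(0,1]$, none of the profiles $(1+\tau g_a)P_0$ elects $w$. Then for $\delta\le1/10$,*
$$N_{\rm mar}(\varepsilon,\delta)\ge\tau^{-2}\max\{\ln(1+K),\ \ln(1/(4\delta))\}.$$

*Proof.* Let $\tau_a\in(0,\tau]$ be the infimum of the $t\ge0$ for which $(1+tg_a)P_0$ does not elect $w$. Put $P_a=(1+\tau_ag_a)P_0$. Arbitrarily close to $P_a$ there are profiles that elect $w$ and profiles that do not, so $M(P_a)=0$. An estimator thus distinguishes $P_0$ from every $P_a$.

For $a\ne b$ we have $0\le P_0[(1+\tau_ag_a)(1+\tau_bg_b)]\le1$. Therefore
$$\chi^2\Big(\frac1K\sum_aP_a^{\otimes N}\,\Big\|\,P_0^{\otimes N}\Big)\le\frac{e^{N\tau^2}-1}{K}.$$
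If $N\tau^2\le\ln(1+K)$, this is at most 1. By Fact 3 the two error probabilities then sum to at least $\frac12$, a contradiction. The second bound follows from $\mathrm{KL}(P_1\|P_0)\le\tau^2$ and Fact 3. ∎

We apply the lemma with $\theta=6\varepsilon$ and $\tau=24\theta\le1$. Both constructions below have $K=2r$ exchangeable *contenders*, and the functions $g_a$ sum to zero. This gives $P_0g_a=0$ and $P_0(g_ag_b)\le0$.

**Condorcet rules, Borda, and plurality with runoff.** Let $r=\lfloor(m-1)/2\rfloor\ge2$. Order the contenders uniformly at random, and put a leftover candidate, if there is one, last. Insert $w$ above all contenders with probability $\frac13+\theta$, below all of them with probability $\frac13-\theta$, and in the middle with probability $\frac13$. In the middle case, let $g_a=1$ if $a$ is above $w$ and $g_a=-1$ otherwise. In the other cases, let $g_a=0$.

Under $P_0$, we have $\mu_{wb}\ge\frac12+\theta$ for all $b\neq w$. The Borda lead of $w$ is at least $\theta$, and its lead in first places is at least $\frac16$. For all these rules, $w$ wins and $M(P_0)\ge\theta/2=3\varepsilon$.

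Under $(1+\tau g_a)P_0$, for each other contender $b$,
$$\mu_{aw}=\tfrac12+3\theta,\qquad\mu_{ab}=\tfrac12+\frac{4\theta r}{2r-1},\qquad\mu_{wb}=\tfrac12+\theta+\frac{4\theta}{2r-1}<\mu_{ab}.$$
So $a$ beats everyone by majority and has a larger Borda score than $w$. It also has more first places than any other contender, so it reaches the runoff and wins it. Lemma 3 applies.

For Condorcet rules, these $K\ge4$ tilted profiles and $P_0$ have distinct winners and margins above $\varepsilon$. Each tilted profile has divergence at most $\tau^2$ from $P_0$. Fact 3 gives $N_{\rm win}=\Omega(\varepsilon^{-2}\ln(m/\delta))$, which recovers the lower bound of [1].

**Bucklin.** Let $r=\lfloor(m-1)/4\rfloor\ge1$, and take $2r$ contenders and $2r$ *fillers*. Candidate $w$ is always in position $r+1$. With probability $1-2\theta$, the first $r$ positions hold a uniformly random set of contenders, and $g_a=\pm1$ records whether $a$ is among them. Otherwise they hold a uniformly random set of fillers, and $g_a=0$. All remaining choices are uniform.

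Under $P_0$, each candidate other than $w$ is in the top $r+1$ positions with probability at most $\frac12-\theta$. So $w$ wins and $M(P_0)\ge\theta$. Under $(1+\tau g_a)P_0$, candidate $a$ is in the top $r$ positions with probability $(1-2\theta)(1+24\theta)/2>\frac12$, so $w$ loses. Lemma 3 applies again.

In both constructions $\ln(1+K)=\Omega(\ln m)$, which completes the proof. ∎

### 6.2 Proof of the lower bound in Theorem 2

**The confidence term.** Let $p=v/2$ and $\theta=16\varepsilon/v\le\frac12$. With probability $1-p$, two contenders take the first two positions in random order. With probability $p$, they take the first and last positions, and a designated one of them is first with conditional probability $(1+\theta)/2$. The other candidates fill the remaining positions uniformly.

The contenders have total mean score $1+(1-p)s_2\ge2\bar s$. This is an equality for $m=2$, and for $m\ge3$ it follows from $s_2\ge\bar s-v/(m-1)$. So every other candidate has mean score at most $\bar s$, and the designated contender leads everyone by at least $p\theta/2=4\varepsilon$.

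Moving a profile by $\eta$ in total variation changes a score difference by at most $2\eta$, so the margin is at least $2\varepsilon$. The two choices of designated contender give profiles with divergence at most $p\theta\ln\frac{1+\theta}{1-\theta}\le384\varepsilon^2/v$. By Fact 3,
$$N_{\rm win}\ge\frac{v\ln(1/(4\delta))}{384\,\varepsilon^2}. \tag{7}$$

**The term $H$.** We use the following construction, proved in Appendix B.

**Lemma 4.** *Let $j\ge30$ and let $(q,q')$ be feasible for $I_j(\rho)$, with finite divergence. There are profiles $P_0,P_1,\dots,P_k$, where $k=2\lfloor j/6\rfloor$, such that for each $a\ge1$:*

- *candidate $a$ leads all others in $P_a$ by at least $3\rho/8$;*
- *$\mathrm{KL}(P_a\|P_0)\le\mathrm{KL}(q'\|q)$.*

With $\rho=6\varepsilon$, the profiles $P_1,\dots,P_k$ have margins at least $3\rho/16>\varepsilon$. Since $k\ge\max\{10,\sqrt j\}$, Fano's inequality gives
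$$N_{\rm win}\cdot\mathrm{KL}(q'\|q)\ge0.9\ln k-\ln2\ge\tfrac14\ln j.$$
So $N_{\rm win}\ge\ln j/(4I_j(6\varepsilon))$ for $j\ge30$. For $j<30$, inequality (5) gives $\ln j/I_j(6\varepsilon)=O(v/\varepsilon^2)$, which is covered by (7). ∎

As an illustration, consider the rule that vetoes the last $r\le m/2$ positions, for which $v=r/m$. By (5), $H(\rho)\le2v\rho^{-2}\ln m$. Conversely, take $j=m$ and $q$ uniform, and lower the veto probability by $\rho\le v$. The divergence is at most $\rho^2/(v(1-v))\le2\rho^2/v$. Hence, in the range of Theorem 2,
$$N_{\rm win}=\Theta\Big(\frac rm\cdot\frac{\ln(m/\delta)}{\varepsilon^2}\Big).$$

## 7 Conclusion

We have carried the preference radius from multi-objective bandits to rank aggregation. When a rule's radius can be increased in proportion to the fraction of replaced ballots, the margin of a sample concentrates around the true margin at a rate logarithmic in the number of tallies. This gives the optimal sample complexity of additive margin estimation for eight standard rules, and of winner prediction for Copeland. Accounting for the competition among candidates for positions gives the cost of winner prediction for every scoring rule.

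Multi-round elimination rules are not treated here. For margin estimation under a general score vector we prove only the upper bound of Theorem 1, and it would be interesting to know whether $H$ governs that problem too.

# Appendix

## A Technical Tools

**Fact 1 (Uniform deviations; see [12]).** For an i.i.d. sample $\pi_1,\dots,\pi_N$ and independent uniform signs $\xi_i$, let $\mathrm{Rad}(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1N\sum_i\xi_if(\pi_i)$.

- If the functions take values in $[0,1]$, then with probability at least $1-\delta$,
$$\sup_f|Pf-\hat Pf|\le2\,\mathrm{Rad}(\mathcal F)+\sqrt{\ln(2/\delta)/(2N)}.$$
- Composing every function with a fixed 1-Lipschitz map does not increase $\mathrm{Rad}$.
- A class of $K$ functions with values in $[-1,1]$ has $\mathrm{Rad}\le\sqrt{2\ln K/N}$.

**Fact 2 (Cramér–Chernoff).** For a law $q$ on positions and a level $\ell$,
$$\Lambda(q):=\inf\{\mathrm{KL}(q'\|q):q'\cdot s\ge\ell\}=\sup_{\lambda\ge0}\Big[\lambda\ell-\ln\sum_iq_ie^{\lambda s_i}\Big].$$
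The mean score of $N$ independent draws from $q$ is at least $\ell$ with probability at most $e^{-N\Lambda(q)}$. The second expression shows that $\Lambda$ is convex in $q$, and that it does not increase when the score becomes stochastically larger.

**Fact 3 (Le Cam, Bretagnolle–Huber, Fano).** The two error probabilities of any test between laws $\mathbb P$ and $\mathbb Q$ sum to at least
$$\max\Big\{1-\tfrac12\sqrt{\chi^2(\mathbb Q\|\mathbb P)},\ \ \tfrac12e^{-\mathrm{KL}(\mathbb Q\|\mathbb P)}\Big\}.$$
If $N$ independent samples identify each of $P_1,\dots,P_k$ with error at most $\delta$, then for every $P_0$,
$$N\max_a\mathrm{KL}(P_a\|P_0)\ge(1-\delta)\ln k-\ln2.$$

## B Proof of Lemma 4

Partition $[0,1)$ into consecutive half-open intervals of lengths $q_m,\dots,q_1$, one for each position. Let $Y(u)$ be the score of the position whose interval contains $u$. Then $Y$ is nondecreasing.

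Consider the step function equal to $q'_i/q_i$ on the interval of position $i$, and let $h$ be its nondecreasing rearrangement. Then $\int h=1$ and $\int h\ln h=\mathrm{KL}(q'\|q)$. By the rearrangement inequality, $\mathrm{Cov}(h,Y)\ge\rho$ under the uniform law.

**The profiles.** We use systematic sampling [11] with two shifts. Let $\psi_1=-\frac12$ on $[0,\frac23)$ and $\psi_1=1$ on $[\frac23,1)$. Let $\psi_2=-1$ on $[0,\frac13)$ and $\psi_2=\frac12$ on $[\frac13,1)$. Both functions are nondecreasing and have mean zero. Draw $(A,B)\in[0,1)^2$ with density $1+\psi_1(A)\psi_2(B)$. The marginals are uniform, and the following properties hold.

1. Almost surely $A<\frac23$ or $B\ge\frac13$. Hence $1+B-A>\frac13$.
2. For nondecreasing $F$ and $G$, $\mathrm{Cov}(F(A),G(B))=\int F\psi_1\int G\psi_2\ge0$.
3. For $x,y\in[0,1]$, $\Pr[A<x,\ B\ge1-y]=xy+\int_0^x\psi_1\int_{1-y}^1\psi_2\ge\frac34xy$.

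Set $u_i=(i+A)/k$ for $0\le i<k/2$, and $u_i=(i+B)/k$ for $k/2\le i<k$. By property 1, these points are more than $1/(3k)\ge1/j$ apart. They therefore select $k$ distinct positions.

Assign contenders $1,\dots,k$ to the points uniformly at random, and let $U_a$ be the point of contender $a$. Each $U_a$ is uniform on $[0,1)$. Assign the other candidates uniformly to the remaining positions. This defines $P_0$. Define $P_a$ by reweighting this experiment by $h(U_a)$. By data processing, $\mathrm{KL}(P_a\|P_0)\le\int h\ln h=\mathrm{KL}(q'\|q)$.

**The lead over non-contenders.** In $P_a$, candidate $a$ has mean score $q\cdot s+\mathrm{Cov}(h,Y)\ge\bar s+\rho$. The total mean score of the contenders is
$$\mathbb E\Big[\frac1k\sum_ih(u_i)\cdot\sum_iY(u_i)\Big].$$
Each of the two sums is a nondecreasing function of $A$ plus a nondecreasing function of $B$. Nondecreasing functions of one variable have nonnegative covariance, and property 2 handles the cross terms. So the total is at least $k\,q\cdot s\ge k\bar s$. All mean scores sum to $m\bar s$, so by symmetry each non-contender has mean score at most $\bar s$.

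**The lead over another contender $b$.** By exchangeability, this lead is
$$\mathbb E\big[h(U_a)(Y(U_a)-Y(U_b))\big]=\tfrac12\,\mathbb E\big[(h(U_a)-h(U_b))(Y(U_a)-Y(U_b))\big].$$
We show that it is at least $\frac38\mathrm{Cov}(h,Y)$. Both quantities are bilinear in $(h,Y)$ and vanish when either function is constant. A nondecreasing step function is a constant plus a nonnegative combination of functions $\mathbf 1[u\ge z]$. It therefore suffices to treat two such functions, with thresholds $x\le y$. The claim then reads
$$\Pr[U_b<x,\ U_a\ge y]\ge\tfrac38\,x(1-y).$$

With probability at least $\frac14$, candidate $b$ receives a point in the lower half and $a$ receives a point in the upper half. Given this event, their indices are independent and uniform within the two halves. Applying property 3 to each pair of indices gives
$$\Pr[U_b<x,\ U_a\ge y]\ge\tfrac14\cdot\tfrac34\min\{1,2x\}\min\{1,2(1-y)\}.$$
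Since $x+(1-y)\le1$, one of $x$ and $1-y$ is at most $\frac12$. The product of the two minima is thus at least $2x(1-y)$. This proves the claim, so $a$ leads $b$ by at least $3\rho/8$. ∎
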